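\documentclass[11pt]{article}
\usepackage[lmargin=1in,rmargin=1in,bmargin=1.25in,tmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\risk}{\mathsf{R}_\rho}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Probe}{\textsc{Probe}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Robustly Learning Halfspaces against Evasion Attacks\\ with Local Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many labels does it take to learn a linear classifier that remains correct when an adversary flips $\rho$ of the $n$ bits of a test point? The generic bound is proportional to the size $n^{\Theta(\rho)}$ of the perturbation region, and is superpolynomial for the standard budget $\rho=\log(n)$. We show that $2^{O(\rho)}\,\poly(n,1/\varepsilon)$ labels suffice if the learner may ask for the labels of points within distance $\rho$ of its examples. The result holds for halfspaces with arbitrary weights and under every log-Lipschitz distribution. It implies that the robustness threshold of halfspaces with membership queries is exactly $\log(n)$. Lower bounds show that the queries must be adaptive, that their radius cannot be reduced by more than an additive constant, and that the result fails for intersections of two halfspaces. The proof combines a reflection argument with a new isoperimetric inequality for decision lists, which depends on neither the dimension nor the length of the list.
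\end{abstract}

\section{Introduction}

A classifier that is accurate on random inputs can often be made to err by a small change to its input at test time \cite{biggio,szegedy}. Such \emph{evasion attacks} are studied under two main notions of robustness. The \emph{constant-in-the-ball} notion asks the classifier to keep the label of the test point throughout the perturbation region. The \emph{exact-in-the-ball} notion, which we use here, asks it to agree with the ground truth throughout that region \cite{diochnos18,gkkw21}. The second notion is the appropriate one when a perturbation can change the true label.

Gourdeau, Kanade, Kwiatkowska and Worrell \cite{gkkw21,gkkw22a} developed the theory of exact-in-the-ball learning on the Boolean hypercube, where the adversary's budget $\rho$ is the number of bits it may flip. They showed that distributional assumptions are unavoidable, and that even conjunctions need $2^{\Omega(\rho)}$ examples under the uniform distribution. A budget of order $\log(n)$ is thus the most that a class containing conjunctions can tolerate with polynomial data. They also showed that $k$-decision lists do tolerate this budget under log-Lipschitz distributions, and singled out halfspaces as the next class to understand \cite{gkkw22a}.

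Halfspaces are harder because two of them can differ on a very thin slab, which random examples never meet but an adversary can often reach. In later work, the same authors learned halfspaces with a \emph{local equivalence} oracle, which searches an entire Hamming ball for a mistake of the hypothesis \cite{gkkw22b}. That oracle does the adversary's work with full knowledge of the target, and simulating it directly takes one label for each point of the ball. In this paper we show that an oracle which only labels single points is enough.

\subsection{Our Contributions}

Our work addresses the following question, which joins the halfspace problem of \cite{gkkw22a} with the local query model of \cite{afk,gkkw22b}.
\begin{center}
\emph{Can halfspaces be learned against a $\log(n)$-bounded adversary\\ from polynomially many labels?}
\end{center}

\textbf{Robust Learning of Halfspaces:}
The answer is yes. Under any $\alpha$-log-Lipschitz distribution, halfspaces are properly $\rho$-robustly learnable from
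\[
(1+\alpha)^{O(\rho)}\cdot\poly(n,1/\varepsilon,\log(1/\delta))
\]
examples and membership queries, each query being within distance $\rho$ of an example (Theorem~\ref{thm:main}). We make no assumption on the weights or the margin of the target. The algorithm is a form of adversarial training: it perturbs an example so that the current hypothesis has a prescribed margin there, asks for the true label, and updates on mistakes. As in \cite{gkkw22a}, efficiency refers to the amount of data. The running time is $n^{O(\rho)}$ times the bound above.

\textbf{An Isoperimetric Inequality for Decision Lists:}
Let $p_t$ be the probability that a $\rho$-bounded adversary can make the $t$-th rule of a $k$-decision list the one that determines the output. We prove that $\sum_t\sqrt{p_t}\leq 2^\rho(4+4\alpha)^k$ (Theorem~\ref{thm:rules}). The bound stays polynomial in $n$ when both $k$ and $\rho$ are logarithmic, which is the range our analysis of halfspaces needs.

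\textbf{Lower Bounds:}
Short arguments show that the main theorem cannot be improved in several respects (Theorem~\ref{thm:lower}). A factor $(1+\alpha)^{\Omega(\rho)}$ is necessary. Against a $\log(n)$-bounded adversary, superpolynomially many labels are needed if the queries are non-adaptive, if their radius is $\rho-\omega(1)$, or if the target is an intersection of two halfspaces. In particular, local membership queries raise the robustness threshold of halfspaces from a constant to $\log(n)$.

\subsection{Related Work}

The closest work is \cite{gkkw22b}. Besides the algorithm with local equivalence queries, it proves that conjunctions require $2^{\Omega(\rho)}$ examples and local membership queries. This is summarized there as saying that such queries do not improve the robustness threshold of conjunctions or of their superclasses, halfspaces included. What the bound establishes for halfspaces is a cap of $\log(n)$ on the threshold. We show that the cap is attained with queries, although it is not attained without them. For random examples, positive results are known for parities, decision trees, decision lists and majority functions; see \cite{thesis} for an account. Diochnos, Mahloujifar and Mahmoody \cite{diochnos20} give lower bounds for budgets of order $\sqrt n$ and above.

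For constant-in-the-ball robustness, VC classes are learnable from random examples \cite{mhs}, and the sample complexity was recently shown to be linear in the VC dimension \cite{montasser26,hs26}. In that setting the label of an example determines the desired output on its whole ball, so these results do not transfer to ours. Halfspaces can also be learned reliably with comparison queries, under bit-complexity or margin assumptions \cite{klmz}, or with membership queries anywhere in $\mathbb{R}^n$ \cite{kpsv}. Our learner can query only vertices of the hypercube, where binary search along a line is unavailable.

Theorem~\ref{thm:rules} extends the decision list compression theorem of Lovett, Wu and Zhang \cite{lwz} to log-Lipschitz distributions and to the presence of an adversary. We take from them the idea of combining mild random restrictions with hypercontractivity. The reflection $z\mapsto z_1+z_2-z$ that we use is familiar from the asummability criterion for threshold functions \cite{muroga}.

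\section{Problem Set Up}

This section fixes the learning model, and then the concept classes and distributions that we consider.

\subsection{Robust Learning}

For $x,y\in\cube$, let $\Delta(x,y)$ be the set of coordinates in which they differ, so that their Hamming distance is $d_H(x,y)=|\Delta(x,y)|$. For an integer $\rho\geq0$, the \emph{$\rho$-expansion} $B_\rho(Z)$ of $Z\subseteq\cube$ is the set of points within distance $\rho$ of some point of $Z$. We write $D(Z)$ for the mass of $Z$ under a distribution $D$. The robust risk of a hypothesis $h$ with respect to a target $c$ is
\[
\risk(h,c)=D\big(B_\rho(\{z: h(z)\neq c(z)\})\big).
\]

\begin{definition}
A learner with \emph{$\lambda$-local membership queries} receives independent examples $(x,c(x))$ with $x\sim D$, and may adaptively ask for $c(y)$ at points $y\in\cube$ within distance $\lambda$ of an example it has received. It \emph{$\rho$-robustly learns} a class $\mathcal C$ under a family $\mathcal D$, with accuracy $\varepsilon$ and confidence $1-\delta$, if for all $c\in\mathcal C$ and $D\in\mathcal D$ its output $h$ satisfies $\risk(h,c)<\varepsilon$ with probability at least $1-\delta$.
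\end{definition}

Taking $\lambda=0$ gives learning from random examples, and $\lambda=n$ gives unrestricted membership queries. A learner is \emph{efficient} if it uses $\poly(n,1/\varepsilon,1/\delta)$ examples and queries and its output can be evaluated in polynomial time. A class has \emph{robustness threshold} $r(n)$ if it is efficiently $\rho$-robustly learnable for $\rho=O(r(n))$ but not for $\rho=\omega(r(n))$.

\subsection{Concept Classes and Distribution Families}

A \emph{halfspace} is a function $c(x)=\mathbf 1[f(x)>0]$ with $f:\mathbb R^n\to\mathbb R$ affine. By shifting the threshold slightly, we always assume that $f$ has no zero on $\cube$. We write $f^\circ(v)=f(v)-f(0)$ for the linear part of $f$.

A \emph{$k$-decision list} \cite{rivest} is a sequence of rules $(K_1,b_1),\dots,(K_r,b_r)$, where each $K_t$ is a conjunction of at most $k$ literals, each $b_t$ is a bit, and $K_r$ is the empty conjunction. It outputs the bit of the first rule whose conjunction holds. For any sequence of conjunctions, whether or not it ends with the empty one, the \emph{region} $Z_t$ is the set of points that satisfy $K_t$ and none of $K_1,\dots,K_{t-1}$.

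\begin{definition}[\cite{afk}]
For $\alpha\geq1$, a distribution $D$ on $\cube$ is \emph{$\alpha$-log-Lipschitz} if $D(x)\leq\alpha D(y)$ whenever $d_H(x,y)=1$.
\end{definition}

The uniform distribution has $\alpha=1$. More generally, any distribution becomes $\alpha$-log-Lipschitz once each bit is flipped independently with probability $1/(1+\alpha)$. We use the following standard facts, proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:facts}
Let $D$ be $\alpha$-log-Lipschitz.
\begin{enumerate}[(i)]
\item Conditioned on the values of any set of coordinates, the remaining coordinates have an $\alpha$-log-Lipschitz distribution, and each of them takes each value with probability at least $1/(1+\alpha)$.
\item Let $S\subseteq[n]$ and $X,Y\subseteq\cube$. If every $x\in X$ agrees outside $S$ with some point of $Y$, then $D(Y)\geq(1+\alpha)^{-|S|}D(X)$.
\end{enumerate}
\end{lemma}

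\section{The $\rho$-Expansion of the Rules of a Decision List}\label{sec:rules}

In this section we show that, however long a decision list is, an adversary can make use of only a few of its rules on most inputs. In Section~\ref{sec:halfspaces} we apply this to lists that are built from a pair of halfspaces.

\begin{theorem}\label{thm:rules}
Let $D$ be $\alpha$-log-Lipschitz, let $Z_1,\dots,Z_r$ be the regions of a sequence of conjunctions of at most $k$ literals, and put $M=2^\rho(4+4\alpha)^k$. Then
\[
\sum_{t=1}^r\sqrt{D(B_\rho(Z_t))}\;\leq\; M .
\]
\end{theorem}

\begin{corollary}\label{cor:heavy}
In the setting of Theorem~\ref{thm:rules}, the following hold.
\begin{enumerate}[(i)]
\item Suppose that each $x$ in a nonempty set $X$ is assigned a point $z(x)\in\bigcup_tZ_t$ with $d_H(x,z(x))\leq\rho$. Then $D(\{x\in X: z(x)\in Z_t\})\geq D(X)^2/M^2$ for some $t$.
\item For every $\varepsilon>0$, every $k$-decision list $c$ has a sublist $c'$ with at most $M^2/\varepsilon+1$ rules such that $\risk(c',c)\leq\varepsilon$.
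\end{enumerate}
\end{corollary}

\begin{proof}
(i) The sets $X_t=\{x\in X:z(x)\in Z_t\}$ partition $X$, and $X_t\subseteq B_\rho(Z_t)$. Hence $D(X)=\sum_tD(X_t)\leq M\max_t\sqrt{D(X_t)}$.

(ii) Keep the last rule and the rules with $\sqrt{D(B_\rho(Z_t))}\geq\varepsilon/M$, of which there are at most $M^2/\varepsilon$. The two lists agree on the region of every rule that is kept. The expansions of the other regions have total mass at most $(\varepsilon/M)\cdot M$.
\end{proof}

Only part (i) is needed later. To prove Theorem~\ref{thm:rules}, we compare the expansion of a set with a quantity that involves neither $D$ nor $\rho$. Put $u=1/(4+4\alpha)$. Let $\mathbf C$ be the random subcube in which each coordinate is independently fixed to $0$ with probability $u$, fixed to $1$ with probability $u$, and left free otherwise. For $Z\subseteq\cube$, define
\[
F(Z)=\Pr[\mathbf C\cap Z\neq\emptyset].
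\]

\begin{lemma}\label{lem:subcube}
If $D$ is $\alpha$-log-Lipschitz, then $D(B_\rho(Z))\leq4^\rho F(Z)^2$ for every $Z\subseteq\cube$.
\end{lemma}

\begin{proof}
Given $x\in\cube$, form a random set $R\subseteq[n]$ by including each $i$ independently with probability $u/D(x_i\mid x_1,\dots,x_{i-1})$. By Lemma~\ref{lem:facts}(i), this probability is at most $1/4$. Let $\varphi_Z(x)$ be the probability that some point of $Z$ agrees with $x$ on $R$. If $z\in Z$ and $d_H(x,z)\leq\rho$, then $R$ misses $\Delta(x,z)$ with probability at least $(3/4)^\rho$. So $\varphi_Z\geq(3/4)^\rho$ on $B_\rho(Z)$. Since $(4/3)^3<4$, it suffices to prove that
\begin{equation}\label{eq:hyper}
\E_{x\sim D}\big[\varphi_Z(x)^3\big]\leq F(Z)^2 .
\end{equation}

We prove \eqref{eq:hyper} for all $Z$ and all $\alpha$-log-Lipschitz $D$ by induction on $n$.

\emph{Base case:} For $n=0$, both sides are $1$ if $Z$ is nonempty and $0$ otherwise.

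\emph{Inductive step:} We may assume that $Z\neq\emptyset$. For $b\in\{0,1\}$, let $q_b=\Pr[x_1=b]$, let $D_b$ be the distribution of the other coordinates given $x_1=b$, and let $Z^b=\{y:(b,y)\in Z\}$. Put $Z^*=Z^0\cup Z^1$. Then
\begin{align*}
F(Z)&=uF(Z^0)+uF(Z^1)+(1-2u)F(Z^*),\\
\varphi_Z(b,y)&=\frac{u}{q_b}\,\varphi_{Z^b}(y)+\Big(1-\frac u{q_b}\Big)\varphi_{Z^*}(y),
\end{align*}
where the last two functions are defined with respect to $D_b$. Write $\gamma=F(Z^*)^{2/3}$ and $F(Z^b)^{2/3}=(1-e_b)\gamma$, with $e_b\in[0,1]$. By the induction hypothesis and the triangle inequality, the norm of $\varphi_Z(b,\cdot)$ in $L^3(D_b)$ is at most $\gamma(1-ue_b/q_b)$. Using $(1-t)^3\leq1-3t+3t^2$ for $t\geq0$, and $u/q_b\leq1/4$, we get
\[
\E\big[\varphi_Z^3\big]\leq\gamma^3\sum_bq_b\Big(1-\frac{ue_b}{q_b}\Big)^3
\leq\gamma^3\Big(1-3u\sum_be_b+\frac{3u}4\sum_be_b^2\Big).
\]
On the other hand, $(1-t)^2\geq1-2t$ for all $t$, and $(1-e)^{3/2}\geq1-\frac32e+\frac38e^2$ for $e\in[0,1]$. Therefore
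\[
F(Z)^2=\gamma^3\Big(1-u\sum_b\big(1-(1-e_b)^{3/2}\big)\Big)^2
\geq\gamma^3\Big(1-3u\sum_be_b+\frac{3u}4\sum_be_b^2\Big),
\]
which proves \eqref{eq:hyper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Empty regions contribute nothing, so consider $t$ with $Z_t\neq\emptyset$, and let $S_t$ be the set of variables of $K_t$. Let $\mathcal E_t$ be the event that $K_t$ holds on all of $\mathbf C$ and that $\mathbf C$ meets $Z_t$. These events are disjoint: if $K_t$ holds on all of $\mathbf C$, then $\mathbf C$ meets no region $Z_{t'}$ with $t'>t$.

With probability at least $F(Z_t)$, the constraints that $\mathbf C$ places outside $S_t$ are satisfied by some point of $Z_t$. Independently, with probability $u^{|S_t|}\geq u^k$, it fixes the variables in $S_t$ to the values required by $K_t$. When both things happen, $\mathcal E_t$ occurs. Hence $\sum_tu^kF(Z_t)\leq1$, and Lemma~\ref{lem:subcube} gives
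\[
\sum_t\sqrt{D(B_\rho(Z_t))}\leq2^\rho\sum_tF(Z_t)\leq2^\rho u^{-k}=M.\qedhere
\]
\end{proof}

\section{Robust Learning of Halfspaces with Local Queries}\label{sec:halfspaces}

We now come to the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $n$, $\alpha\geq1$, $\rho\geq1$ and $\varepsilon,\delta\in(0,1/2]$, $\rho$-robustly learns halfspaces on $\cube$ under $\alpha$-log-Lipschitz distributions from
\[
(1+\alpha)^{77\rho}\cdot\poly(n)\cdot\varepsilon^{-6}\log(1/\delta)
\]
examples and $\rho$-local membership queries. It outputs a halfspace with integer coefficients of $\poly(n)$ bits, and spends time $n^{O(\rho)}$ per query.
\end{theorem}

Together with Theorem~\ref{thm:lower}(i) below, this determines the robustness threshold.

\begin{corollary}
For every fixed $\alpha$, the robustness threshold of halfspaces under $\alpha$-log-Lipschitz distributions is $\log(n)$, both with $\rho$-local and with unrestricted membership queries.
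\end{corollary}

Halfspaces can be learned from polynomially many counterexamples \cite{mt}. The task is therefore to find a point where the current hypothesis is wrong, knowing only that its robust risk is large.

Let the hypothesis be $h=\mathbf 1[g>0]$, with $g$ affine and $1\leq|g|\leq W$ on $\cube$. Partition the hypercube into the $L=2(1+\lfloor\log_{9/8}W\rfloor)$ \emph{bands}
\[
\big\{y\in\cube:\ (9/8)^j\leq\sigma g(y)<(9/8)^{j+1}\big\},\qquad \sigma\in\{-1,1\},\quad 0\leq j\leq\lfloor\log_{9/8}W\rfloor .
\]
The procedure $\Probe(g)$ selects a point to query as follows.
\begin{enumerate}
\item Draw $x,x'\sim D$ independently, and let $J$ be a uniformly random subset of $\Delta(x,x')$.
\item Choose one of the $L$ bands uniformly at random.
\item Return any point of that band obtained from $x$ by flipping at most $\rho$ coordinates, all of them in $J$. If there is none, return $x$.
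\end{enumerate}

\begin{theorem}\label{thm:probe}
Let $D$ be $\alpha$-log-Lipschitz and let $c$ be a halfspace with $\risk(h,c)\geq\varepsilon$. However the choice in step~3 is made, $\Probe(g)$ returns a point on which $h$ and $c$ disagree with probability at least
\[
\frac{\varepsilon^6}{128\,L^7}\,(1+\alpha)^{-77\rho}.
\]
\end{theorem}

The derivation of Theorem~\ref{thm:main} from Theorem~\ref{thm:probe} is routine and appears in Appendix~\ref{app:main}.

To prove Theorem~\ref{thm:probe}, we condition on the sum $s=x+x'\in\{0,1,2\}^n$. All sums of vectors are taken over the integers. Given $s$, the point $x$ lies in the subcube
\[
Q_s=\{y\in\cube: s-y\in\cube\},
\]
whose set of free coordinates is $\Delta_s=\{i:s_i=1\}=\Delta(x,x')$. Its conditional distribution is $D_s(y)\propto D(y)D(s-y)$. This distribution is $\alpha^2$-log-Lipschitz on $Q_s$, and it is invariant under the reflection $y\mapsto s-y$, even if $D$ has no symmetry. That invariance is the reason for drawing two examples.

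We need two lemmas. The first says that a set with large expansion often contains two points whose midpoint is close to the centre of $Q_s$. Given $A\subseteq\cube$, call $x\in Q_s$ \emph{anchored in $Q_s$} if there are $z,z'\in A\cap Q_s$ such that $d_H(x,z)\leq\rho$ and $z+z'$ differs from $s$ in at most $2\rho$ coordinates. Let $X_s$ be the set of points anchored in $Q_s$.

\begin{lemma}\label{lem:anchor}
Let $A\subseteq\cube$ be nonempty and let $p=D(B_\rho(A))$. Then
\[
\Pr_{x,x'\sim D}\big[x\in X_{x+x'}\big]\geq(p/2)^3(1+\alpha)^{-10\rho}.
\]
\end{lemma}

\begin{proof}
Let $X=B_\rho(A)$. For each $x\in X$ fix $z(x)\in A$ within distance $\rho$, put $H(x)=\Delta(x,z(x))$, and let $K_x$ be the conjunction that expresses agreement with $z(x)$ on $H(x)$. Thus $y$ satisfies $K_x$ exactly when $H(x)\subseteq\Delta(x,y)$. Put $\tau=(p/2)^2(1+\alpha)^{-9\rho}$, and call $x\in X$ \emph{bad} if the points of $X$ that satisfy $K_x$ have mass less than $\tau$.

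We claim that the bad points have mass less than $p/2$. Suppose not, and list the conjunctions $K_x$ of the bad points in any order. Since $z(x)$ satisfies $K_x$, Corollary~\ref{cor:heavy}(i) applies to the set of bad points with $k=\rho$ and $M=(8+8\alpha)^\rho\leq(1+\alpha)^{4\rho}$. It gives a bad point $x_0$ such that
\[
D\big(\{x\in X: z(x)\text{ satisfies }K_{x_0}\}\big)\geq(p/2)^2(1+\alpha)^{-8\rho}.
\]
Take any $x$ in this set and overwrite its coordinates in $H(x_0)$ with those of $z(x)$. The result satisfies $K_{x_0}$, and it lies in $X$ because it is still within distance $\rho$ of $z(x)$. By Lemma~\ref{lem:facts}(ii), the points of $X$ that satisfy $K_{x_0}$ have mass at least $\tau$. This contradicts the choice of $x_0$ and proves the claim.

By the claim, the set $E$ of pairs $(x,x')\in X\times X$ with $H(x')\subseteq\Delta(x,x')$ has probability at least $\tau p/2$. For $(x,x')\in E$, obtain $x''$ from $x'$ by setting $x''_i=1-x_i$ for all $i\in H(x)$, and let $s=x+x''$. Then $\Delta_s=\Delta(x,x')\cup H(x)$ contains $H(x)\cup H(x')$. Outside $\Delta_s$ we have $z(x)=x=x'=z(x')$, so both $z(x)$ and $z(x')$ lie in $Q_s$. Moreover, $z(x)+z(x')$ agrees with $s$ outside $H(x)\cup H(x')$. Hence $x\in X_{x+x''}$. Applying Lemma~\ref{lem:facts}(ii) with $S=H(x)$ for each fixed $x$, we find that the pairs $(x,x'')$ so obtained have probability at least $(1+\alpha)^{-\rho}\tau p/2$.
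\end{proof}

The second lemma produces points from which the probe cannot miss. Call $x\in Q_s$ a \emph{trap in $Q_s$} if there are a band $\Lambda$ and a set $S\subseteq\Delta_s$ with $|S|\leq6\rho$ such that
\begin{equation}\label{eq:trap}
\{y\in Q_s\cap\Lambda:\ d_H(x,y)\leq\rho\text{ and $y$ agrees with $x$ on $S$}\}
\end{equation}
is nonempty and $h$ and $c$ disagree on \emph{all} of its points. Let $T_s$ be the set of traps in $Q_s$.

The idea is as follows. Start at an error $z$, and consider the short moves from $z$ that barely change the hypothesis $g$. Take two disjoint such moves with the largest total effect on the target $f$. By applying some of them, and possibly reflecting, we reach an error that is deeper than half of this total. Once the coordinates of the two moves are frozen, no remaining move is strong enough to leave the error region. The chosen moves depend on $z$, but they are the output of a decision list. Section~\ref{sec:rules} therefore lets us use the same moves for a large set of starting points.

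\begin{lemma}\label{lem:trap}
Let $c$ be a halfspace, and let $A$ be the set of points of one band on which $h$ and $c$ disagree. Then, for every $s\in\{0,1,2\}^n$,
\[
D_s(T_s)\geq\tfrac12\,(1+\alpha)^{-50\rho}\,D_s(X_s)^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $X_s\neq\emptyset$. Write $c=\mathbf 1[f>0]$. Negating both $f$ and $g$ if necessary, we may also assume that, for some $a\geq1$,
\[
a\leq g(z)<\tfrac98a\quad\text{and}\quad f(z)<0\qquad\text{for all }z\in A.
\]

\emph{Step 1: a decision list.}
A \emph{move} is a vector $v\in\{-1,0,1\}^n$, possibly zero, whose support lies in $\Delta_s$ and has size at most $2\rho$, and which satisfies $|g^\circ(v)|\leq a/4$. A \emph{frame} is a triple $(m,v_1,v_2)$ such that
\begin{itemize}
\item $m=z_1+z_2$ for some $z_1,z_2\in A\cap Q_s$, and $m-s$ has at most $2\rho$ nonzero coordinates;
\item $v_1$ and $v_2$ are moves, and the supports of $m-s$, $v_1$ and $v_2$ are pairwise disjoint.
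\end{itemize}
The union of these three supports is the \emph{support} of the frame. It is a subset of $\Delta_s$ of size at most $6\rho$. A point $z\in Q_s$ \emph{fits} the frame if $m-z$, $z+v_1$ and $z+v_2$ all lie in $\cube$. This condition prescribes the value of $z$ on the support of the frame and imposes nothing else. It is therefore a conjunction of at most $6\rho$ literals on $Q_s$. List all frames in non-increasing order of
\[
|f^\circ(v_1)|+|f^\circ(v_2)| .
\]

For each $x\in X_s$, fix points $z(x),z'(x)$ witnessing that $x$ is anchored. Then $z(x)$ fits the frame $(z(x)+z'(x),0,0)$. We can thus apply Corollary~\ref{cor:heavy}(i) on $Q_s$ to the $\alpha^2$-log-Lipschitz distribution $D_s$, with $k=6\rho$. As $4+4\alpha^2\leq(1+\alpha)^3$, we have $M\leq(1+\alpha)^{19\rho}$. We obtain a single frame $(m,v_1,v_2)$ and a set $X'\subseteq X_s$ with
\begin{equation}\label{eq:class}
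D_s(X')\geq(1+\alpha)^{-38\rho}D_s(X_s)^2,
\end{equation}
such that $(m,v_1,v_2)$ is the first frame that $z(x)$ fits, for every $x\in X'$. Let $S$ be its support, write $m=z_1+z_2$ as above, and put
\[
\beta=\tfrac12\big(|f^\circ(v_1)|+|f^\circ(v_2)|\big).
\]

In Steps 2--4, fix $x\in X'$ and write $z=z(x)$.

\emph{Step 2: the remaining moves are weak.}
We have
\begin{equation}\label{eq:weak}
|f^\circ(v)|\leq\beta\quad\text{for every move $v$ that vanishes on $S$ and has }z+v\in\cube .
\end{equation}
Indeed, $z$ fits the frames $(m,v,v_2)$ and $(m,v_1,v)$, and neither precedes $(m,v_1,v_2)$. So $|f^\circ(v)|$ is at most both $|f^\circ(v_1)|$ and $|f^\circ(v_2)|$.

\emph{Step 3: a deep error.}
Consider the two quadruples, counted with multiplicity,
\[
P=\big(z+e_1v_1+e_2v_2\big)_{e_1,e_2\in\{0,1\}}\qquad\text{and}\qquad P'=\big(m-w\big)_{w\in P}.
\]
All eight points lie in $Q_s$, because $z$ fits the frame and the three supports are disjoint. Outside $S$, the points of $P$ agree with $z$ and those of $P'$ agree with $s-z$. Since $f$ and $g$ are affine,
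\[
f(m-w)=f(z_1)+f(z_2)-f(w)\qquad\text{and}\qquad g(m-w)=g(z_1)+g(z_2)-g(w).
\]
The averages of $f$ over $P$ and over $P'$ thus add up to $f(z_1)+f(z_2)<0$, so one of them is negative. On either quadruple, the four values of $f$ are the average plus $\pm\frac12f^\circ(v_1)\pm\frac12f^\circ(v_2)$. Hence some point $y$ of $P$ or $P'$ has
\begin{equation}\label{eq:deep}
f(y)<-\beta .
\end{equation}
On $P$ we have $a/2\leq g<13a/8$, and consequently $3a/8<g<7a/4$ on $P'$. In either case $0<g(y)<7a/4$. Let $\Lambda$ be the band containing $y$. Then $g$ is positive on $\Lambda$, and any two of its values on $\Lambda$ differ by less than $g(y)/8<a/4$.

\emph{Step 4: a trap.}
Define $x^*\in Q_s$ to agree with $y$ on $S$. Outside $S$, let it agree with $x$ if $y$ was taken from $P$, and with $s-x$ if $y$ was taken from $P'$. In both cases $d_H(x^*,y)\leq d_H(x,z)\leq\rho$. So $y$ belongs to the set \eqref{eq:trap} defined by $x^*$, $\Lambda$ and $S$.

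Let $y'$ be any point of that set, and put $v=y'-y$. The support of $v$ lies in $\Delta_s\setminus S$ and has size at most $2\rho$. Also $|g^\circ(v)|<a/4$, because $y,y'\in\Lambda$. Hence $v$ and $-v$ are moves that vanish on $S$. If $y$ was taken from $P$, then $z+v$ agrees with $y'$ outside $S$ and with $z$ on $S$, so $z+v\in\cube$. If $y$ was taken from $P'$, then $z-v$ agrees with $s-y'$ outside $S$ and with $z$ on $S$, so $z-v\in\cube$. In both cases \eqref{eq:weak} and \eqref{eq:deep} give
\[
f(y')\leq f(y)+\beta<0<g(y').
\]
Thus $h(y')\neq c(y')$, and $x^*$ is a trap.

\emph{Step 5: counting traps.}
Every $x\in X'$ agrees outside $S$ with $x^*$ or with $s-x^*$, and so with a point of $T_s\cup(s-T_s)$. By the symmetry of $D_s$ and Lemma~\ref{lem:facts}(ii),
\[
2D_s(T_s)\geq D_s\big(T_s\cup(s-T_s)\big)\geq(1+\alpha^2)^{-6\rho}D_s(X')\geq(1+\alpha)^{-12\rho}D_s(X').
\]
The lemma now follows from \eqref{eq:class}.
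\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
The bands split the error region into $L$ parts. By a union bound, one part $A$ has $p=D(B_\rho(A))\geq\varepsilon/L$. Lemma~\ref{lem:trap}, Jensen's inequality and Lemma~\ref{lem:anchor} give
\[
\Pr\big[x\in T_{x+x'}\big]=\E_s\big[D_s(T_s)\big]
\geq\tfrac12(1+\alpha)^{-50\rho}\big(\E_s[D_s(X_s)]\big)^2
\geq\frac{p^6}{128}(1+\alpha)^{-70\rho}.
\]
Suppose that $x$ is a trap in $Q_{x+x'}$, witnessed by $\Lambda$ and $S$, and let $y$ be a point of \eqref{eq:trap}. The sets $S$ and $\Delta(x,y)$ are disjoint subsets of $\Delta(x,x')$ of total size at most $7\rho$. So, with probability at least $2^{-7\rho}/L$, the set $J$ avoids $S$ and contains $\Delta(x,y)$, and the chosen band is $\Lambda$. In that event, step~3 of the probe has at least one candidate, namely $y$. Every candidate lies in \eqref{eq:trap} and is therefore an error. Multiplying the two probabilities and using $2\leq1+\alpha$ completes the proof.
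\end{proof}

\section{Adversarial Query Complexity Lower Bounds}

In this section we show that each feature of Theorem~\ref{thm:main} is needed. Parts (i) and (ii) below are variants of the lower bounds for conjunctions in \cite{gkkw22a,gkkw22b}.

\begin{theorem}\label{thm:lower}
Let $1\leq\rho\leq n/2$, and consider a $\rho$-robust learner with confidence $2/3$ that uses at most $N$ examples and membership queries in total. For accuracy $\varepsilon=1/2$, the following hold.
\begin{enumerate}[(i)]
\item If it learns halfspaces under the uniform distribution, even with unrestricted queries, then $N\geq2^\rho/3$.
\item If it learns halfspaces under $\alpha$-log-Lipschitz distributions with $\rho$-local queries, and $n$ is large enough in terms of $\alpha$ and $\rho$, then $N\geq(1+\alpha)^\rho/4$.
\end{enumerate}
For accuracy $\varepsilon=1/(16n)$ and the uniform distribution, the following hold.
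\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item If it learns halfspaces with $\lambda$-local queries, then $N\geq\frac1{24}(2e)^{-\rho}(n/\rho)^{\rho-\lambda}$.
\item If it learns halfspaces with unrestricted queries, and all of its examples and queries are chosen before any label is seen, then $N\geq\frac1{24}(n/(2\rho))^\rho$.
\item If it learns intersections of two halfspaces, even with unrestricted queries, then $N\geq\frac1{24}(n/(2\rho))^\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (iii)--(v) rest on the existence of many parallel hyperplanes, each of which the adversary can reach with noticeable probability.

\begin{lemma}\label{lem:slabs}
Let $U$ be the uniform distribution, let $1\leq\rho\leq n/2$, and put $q=\binom{\lceil n/2\rceil}{\rho}$. There are $w\in\mathbb Z^n$ and at least $q/8$ integers $\theta$ such that the set $V_\theta=\{z\in\cube:\langle w,z\rangle=\theta\}$ satisfies $U(B_\rho(V_\theta))\geq1/(8n)$.
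\end{lemma}

\begin{proof}
Choose $w$ uniformly from $\{0,\dots,q-1\}^n$. Every ball of radius $\rho$ contains $q$ distinct points. Any two of them have the same inner product with $w$ with probability at most $1/q$. The expected number of distinct inner products on the ball is therefore at least $q-\binom q2/q\geq q/2$. Averaging over the centre of the ball, we find $w$ with $\sum_\theta U(B_\rho(V_\theta))\geq q/2$. At most $nq$ terms of this sum are nonzero, so the terms below $1/(8n)$ contribute at most $q/8$. Each of the other terms is at most $1$, so there are at least $q/8$ of them.
\end{proof}

\begin{remark}
For $\rho=O(\log n)$, the bound in (iii) is superpolynomial as soon as $\rho-\lambda\to\infty$. The query radius in Theorem~\ref{thm:main} is thus optimal up to an additive constant. With $\lambda=0$, the same bound rules out efficient learning from random examples for every unbounded budget, since robustness to one budget implies robustness to all smaller ones.
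\end{remark}

\section{Conclusion}

We have shown that a learner who can perturb its examples as far as the adversary can, and have the results labelled, learns halfspaces robustly from $2^{O(\rho)}\poly(n,1/\varepsilon)$ labels under log-Lipschitz distributions. Halfspaces then have the same robustness threshold as conjunctions and decision lists, and the local equivalence oracle of \cite{gkkw22b} can be replaced by single labels. Neither random examples nor non-adaptive queries achieve this.

Our algorithm does not run in polynomial time when $\rho=\log(n)$, because step~3 of the probe is a sparse subset-sum problem. On the instances of Lemma~\ref{lem:slabs}, any $\rho$-local learner has to find a solution to a problem of this kind. Whether unrestricted queries permit a polynomial-time algorithm remains open. We have also made no attempt to optimize the exponent $77$ or the polynomial factors, and it would be interesting to determine their correct values.

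\begin{thebibliography}{99}

\bibitem{afk} P.~Awasthi, V.~Feldman, and V.~Kanade. Learning using local membership queries. In \emph{COLT}, 2013.

\bibitem{biggio} B.~Biggio, I.~Corona, D.~Maiorca, B.~Nelson, N.~\v{S}rndi\'c, P.~Laskov, G.~Giacinto, and F.~Roli. Evasion attacks against machine learning at test time. In \emph{ECML PKDD}, 2013.

\bibitem{diochnos18} D.~Diochnos, S.~Mahloujifar, and M.~Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. In \emph{NeurIPS}, 2018.

\bibitem{diochnos20} D.~Diochnos, S.~Mahloujifar, and M.~Mahmoody. Lower bounds for adversarially robust PAC learning under evasion and hybrid attacks. In \emph{ICMLA}, 2020.

\bibitem{thesis} P.~Gourdeau. \emph{Sample Complexity of Robust Learning against Evasion Attacks}. DPhil thesis, University of Oxford, 2023. arXiv:2308.12054.

\bibitem{gkkw21} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska, and J.~Worrell. On the hardness of robust classification. \emph{Journal of Machine Learning Research}, 22, 2021.

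\bibitem{gkkw22a} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska, and J.~Worrell. Sample complexity bounds for robustly learning decision lists against evasion attacks. In \emph{IJCAI}, 2022. arXiv:2205.06127.

\bibitem{gkkw22b} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska, and J.~Worrell. When are local queries useful for robust learning? In \emph{NeurIPS}, 2022. arXiv:2210.06089.

\bibitem{hs26} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{klmz} D.~Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

\bibitem{kpsv} A.~Klivans, S.~Patel, K.~Stavropoulos, and A.~Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

\bibitem{lwz} S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. In \emph{STOC}, 2020. arXiv:1909.10658.

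\bibitem{mt} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, volume~1. MIT Press, 1994.

\bibitem{montasser26} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem{mhs} O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem{muroga} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{rivest} R.~Rivest. Learning decision lists. \emph{Machine Learning}, 2(3):229--246, 1987.

\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Log-Lipschitz Distributions}

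\begin{proof}[Proof of Lemma~\ref{lem:facts}]
(i) Conditioning on a subcube does not change the ratio of the masses of two of its points. Flipping a free coordinate is a bijection between the two halves of the subcube, and it changes each mass by a factor of at most $\alpha$. So each half has conditional probability at least $1/(1+\alpha)$.

(ii) Partition $\cube$ into subcubes according to the coordinates outside $S$. By (i) and the chain rule, each point carries at least a fraction $(1+\alpha)^{-|S|}$ of the mass of its subcube. Every subcube that meets $X$ contains a point of $Y$, and summing over these subcubes gives the claim.
\end{proof}

\subsection{Learning Halfspaces from Counterexamples}

We use the following result, which is obtained by the ellipsoid method.

\begin{theorem}[Maass and Tur\'an \cite{mt}]\label{thm:mt}
There are a polynomial $P$ and a deterministic polynomial-time algorithm with the following property. The algorithm repeatedly proposes a halfspace on $\cube$ with integer coefficients of at most $P(n)$ bits, and is given a point of $\cube$ on which the proposal differs from the target. For every target halfspace and every choice of these counterexamples, one of its first $P(n)$ proposals equals the target on $\cube$.
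\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm of Theorem~\ref{thm:mt}. Write each proposal $\mathbf 1[\langle w,x\rangle\geq\theta]$ as $\mathbf 1[g>0]$, with $g(x)=2(\langle w,x\rangle-\theta)+1$. The values of $g$ on $\cube$ are odd integers, so $1\leq|g|\leq W$ for a fixed $W=2^{\poly(n)}$, and $L=\poly(n)$. For each proposal, call $\Probe(g)$ independently
\[
\big\lceil128\,L^7\varepsilon^{-6}(1+\alpha)^{77\rho}\ln(P(n)/\delta)\big\rceil
\]
times and query the points returned. If one of them is a counterexample, pass it to the algorithm. Otherwise stop and output the proposal.

There are at most $P(n)$ proposals. By Theorem~\ref{thm:probe}, conditioned on the past, a proposal with robust risk at least $\varepsilon$ is output with probability at most $\delta/P(n)$. The output therefore has robust risk less than $\varepsilon$ with probability at least $1-\delta$. Each call uses two examples and one $\rho$-local query, and examines at most $(n+1)^\rho$ candidate points.
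\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Say that a run of the learner \emph{sees} a set if one of its examples or queries lies in that set.

\begin{lemma}\label{lem:see}
Suppose that a learner has accuracy $\varepsilon$ and confidence $2/3$ for both of the targets $c_0$ and $c_1$, where $\risk(c_0,c_1)\geq2\varepsilon$. Then its run on $c_0$ sees $\{z:c_0(z)\neq c_1(z)\}$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
Run the learner on both targets with the same unlabelled examples and the same random choices. With probability at least $1/3$, both runs succeed. Their outputs then differ, since $\risk(c_0,c_1)\leq\risk(h,c_0)+\risk(h,c_1)$ for every $h$. But the runs are identical until they see a point on which the targets differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The constant $0$ and the $2^\rho$ conjunctions that fix the first $\rho$ variables are halfspaces. Each of these conjunctions has robust risk $1$ with respect to $0$, and their satisfying sets are disjoint. By Lemma~\ref{lem:see}, the run on $0$ sees each of these sets with probability at least $1/3$. It sees at most $N$ of them, so $N\geq2^\rho/3$.

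(ii) Let the bits be independent and equal to $1$ with probability $\eta=1/(1+\alpha)$. This distribution is $\alpha$-log-Lipschitz. Suppose that $N<\eta^{-\rho}/4$, and let $n\to\infty$ with $\alpha$ and $\rho$ fixed. With probability $1-o(1)$, every example and every query in the run on $0$ has at most $(\eta+o(1))n$ ones. Such a point satisfies the monotone conjunction of $\rho$ uniformly chosen distinct variables with probability at most $(\eta+o(1))^\rho$. For some conjunction of this form, the run therefore sees a satisfying point with probability at most $1/4+o(1)$. This contradicts Lemma~\ref{lem:see}.

For the remaining parts, take $w$ and the set $\Theta$ of at least $q/8$ integers from Lemma~\ref{lem:slabs}, and note that $q\geq(n/(2\rho))^\rho$. The sets $V_\theta$ are disjoint. For $\theta\in\Theta$, the halfspaces $\mathbf 1[\langle w,x\rangle\geq\theta]$ and $\mathbf 1[\langle w,x\rangle\geq\theta+1]$ differ exactly on $V_\theta$, so their robust risk with respect to each other is at least $1/(8n)=2\varepsilon$.

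(iii) Some $\theta\in\Theta$ has $U(V_\theta)\leq8/q$. To see $V_\theta$, the learner must draw an example in $B_\lambda(V_\theta)$. A ball of radius $\lambda$ has size at most
\[
\sum_{i\leq\lambda}\binom ni\leq(n/\rho)^\lambda\sum_{i\leq n}\binom ni(\rho/n)^i\leq e^\rho(n/\rho)^\lambda .
\]
Lemma~\ref{lem:see} now gives $N\cdot e^\rho(n/\rho)^\lambda\cdot8/q\geq1/3$, which implies the claim.

(iv) The distribution of the $N$ points seen does not depend on the target. By Lemma~\ref{lem:see}, these points meet each $V_\theta$ with $\theta\in\Theta$ with probability at least $1/3$. Hence $N\geq|\Theta|/3\geq q/24$.

(v) The constant $0$ and the indicators of the sets $V_\theta$ are intersections of two halfspaces. By Lemma~\ref{lem:see}, the run on $0$ sees each $V_\theta$ with $\theta\in\Theta$ with probability at least $1/3$. Again $N\geq q/24$.
\end{proof}

\end{document}
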